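# The Threshold for Uniform Consistency of Nearest Neighbour Estimators with Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

We determine how many neighbours are needed to estimate a generalized regression function uniformly. The covariate is Gaussian in a Hilbert space, with polynomially decaying eigenvalues, the transformed response is bounded and nondegenerate, and the regression function is continuous. For nondecreasing $k=o(n)$, the $k$-nearest neighbour estimator is uniformly consistent on every compact set if and only if $\liminf k/(\ln n)^2>0$. Below this level, kernel and local linear estimators built on $k$ neighbours can fail as well. For each compact convex symmetric set we give a necessary and sufficient condition for uniform almost complete convergence, and under a power law for its entropy, with exponent below one, we find the exact order of the stochastic error. On such a set of positive probability, uniform almost complete convergence always needs more neighbours than pointwise convergence, by a power of $\ln n$.

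*Keywords: functional data, nearest neighbours, Kolmogorov's entropy, uniform almost complete convergence, lower bounds.*

## 1. Introduction and preliminaries

Uniform convergence has a central place in the nonparametric theory of functional data presented in [7], because it justifies prediction at a new curve and multi-stage procedures. The reference result for kernel estimators is due to Ferraty, Laksaci, Tadj and Vieu [6]. It was carried over to nearest neighbours in [10], and by Leulmi and Messaci [12] to the local linear estimator of [1]. In these works the factor $\ln n$ of the pointwise rate is replaced by the entropy, at radius $\ln n/n$, of the set on which the supremum is taken. Recent extensions to dependent data [3, 14] also rest on covering this set in the original metric.

Leulmi and Messaci read their bound as a sign that uniform and pointwise rates can differ for functional data. In $\mathbb R^d$ the condition $k/\ln n\to\infty$ serves for both kinds of convergence [4, 9]. An upper bound cannot show that the difference is real, however. The known bounds may also miss the curves that one observes: for Brownian motion in $L^2$, no set of positive probability satisfies the entropy condition of [6, 10, 12] (see Section 4).

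We settle both points for the nearest neighbour estimator, with a bounded nondegenerate response and a Gaussian covariate whose eigenvalues satisfy $\lambda_j\asymp j^{-2a}$. The difference is real. The complexity of the set must be measured in the covariance metric of the design, at radius $\lambda_{\lceil\ln n\rceil}$. This gives a necessary and sufficient condition on each compact convex symmetric set (Theorem 1), the threshold $(\ln n)^2$ for all compact sets together (Theorem 2), and exact orders when the entropy is a power with exponent below one (Theorem 3). To our knowledge, no necessary condition beyond the pointwise one was available. For local linear estimators we prove that the threshold is necessary (Theorem 4), but we do not claim that it is sufficient.

The exponent 2 has a simple explanation. The squared distances from a curve to its nearest neighbours differ by about $(\ln n)^{-2a}$. A unit displacement of the curve along the $j$-th eigenvector perturbs these differences by about $j^{-a}$. So about $(\ln n)^2$ directions can reorder the neighbours.

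Some ideas are borrowed. The combination of a covering number with a local Gaussian width comes from random hyperplane tessellations [5, 15], and a lower bound of Dvoretzky type appears in [5]. The use of duality with Gordon's inequality comes from the perceptron problem [16]. The main new step is a stability estimate for neighbour sets which holds at every curve, however rough (Lemma 1).

Section 2 gives the model and the pointwise benchmark. Section 3 contains the main results, and Section 4 applies them to sets that carry the data. The lemmas are proved in the Appendix.

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$, $k$ or $x$. We write $Z_n\to0$ a.co. if $\sum_nP(|Z_n|>\eta)<\infty$ for all $\eta>0$, and $Z_n=O_{a.co.}(u_n)$ if $\sum_nP(|Z_n|>Cu_n)<\infty$ for some $C$. The probability space is complete.

## 2. The estimation and the pointwise almost-complete convergence

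### 2.1. The model

Let $(X_i,Y_i)_{i\le n}$ be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space of infinite dimension. For a known Borel function $\varphi$, put
$$m_\varphi(x)=E(\varphi(Y)\mid X=x),\qquad \xi_i=\varphi(Y_i)-m_\varphi(X_i).$$
Let $A_k(x)$ be the set of indices of the $k$ curves nearest to $x$, ties being broken by index. Let $H_k(x)$ be the distance from $x$ to the farthest of them. The estimator and its maximal stochastic error on a set $S$ are
$$\widehat m_\varphi(x)=\frac1k\sum_{i\in A_k(x)}\varphi(Y_i),\qquad \Delta_{n,k}(S)=\sup_{x\in S}\frac1k\Big|\sum_{i\in A_k(x)}\xi_i\Big|.$$

We use the following assumptions.

- **(H1)** $X$ is centered Gaussian. Its covariance operator $\Gamma$ has a complete orthonormal system of eigenvectors $e_j$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.
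- **(H2)** $\lambda_j\asymp j^{-2a}$ for some $a>1/2$.
- **(H3)** $\varphi$ is bounded.
- **(H4)** $\operatorname{Var}(\varphi(Y)\mid X)\ge\sigma^2>0$ almost surely.
- **(H5)** $m_\varphi$ is continuous.
- **(H6)** $k=k_n$ is nondecreasing and $k_n/n\to0$.

Brownian motion in $L^2[0,1]$ has $a=1$. Fractional and integrated Brownian motions also satisfy (H1) and (H2). Assumption (H3) covers conditional distribution functions and class probabilities. We write $x_j=\langle x,e_j\rangle$ for the coordinates of a nonrandom curve.

Let $S$ be compact, and cover it by finitely many balls of radius $\eta$. Each has positive probability. Under (H6), each therefore contains $k$ sample curves outside an event of exponentially small probability. Hence $\sup_SH_k\to0$ a.co., and (H5) gives
$$\sup_{x\in S}|\widehat m_\varphi(x)-m_\varphi(x)|-\Delta_{n,k}(S)\to0\quad\text{a.co.}\tag{1}$$

### 2.2. The pointwise almost-complete convergence

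The next statement is classical in nature and serves as a benchmark.

**Proposition 1.** *Under (H3) and (H4), for every $x$ and every integer $1\le q\le k$,*
$$P\big(\Delta_{n,k}(\{x\})\ge c\sqrt{q/k}\big)\ge e^{-Cq}.\tag{2}$$
*Moreover $\Delta_{n,k}(\{x\})=O_{a.co.}(\sqrt{\ln n/k})$. Under (H1) and (H3)–(H6), $\widehat m_\varphi(x)\to m_\varphi(x)$ a.co. if and only if $k_n/\ln n\to\infty$.*

*Proof.* Condition on the design. A sum $Z$ of $l$ errors has $EZ=0$, $EZ^2\ge\sigma^2l$ and $EZ^4\le Cl^2$, so $P(Z\ge c\sqrt l)\ge c$. Splitting $A_k(x)$ into $q$ blocks of size at least $k/(2q)$ gives (2). The upper bound and the sufficiency follow from Hoeffding's inequality and (1).

Suppose that $k_N=O(\ln N)$ along a subsequence. For $N/2<n\le N$, apply (2) with $q=\min(k_n,\lfloor C^{-1}\ln N\rfloor)$. The error then exceeds a fixed positive number with probability at least $1/N$, so the series diverges. ∎

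## 3. The uniform almost-complete convergence

### 3.1. The estimator $\widehat m_\varphi$

Let $|x|_\Gamma=\|\Gamma^{1/2}x\|$, the standard deviation of $\langle X,x\rangle$.

**Definition 1.** *For a compact set $S$ and $r>0$, let $\psi_S(r)$ be the logarithm of the least number of closed $|\cdot|_\Gamma$-balls of radius $r$, centered in $S$, that cover $S$. Let*
$$\omega_S(r)=\frac1r\,E\sup\{\langle X,x-y\rangle:\ x,y\in S,\ |x-y|_\Gamma\le r\}.$$
*With $r_n=\lambda_{\lceil\ln n\rceil}$, set*
$$\Psi_n(S)=\ln n+\psi_S(r_n)+\omega_S(r_n)^2.$$

A set is called symmetric if $S=-S$.

**Theorem 1.** *Let $S$ be compact.*

*(i) Under (H1) and (H3), with probability at least $1-Cn^{-2}$,*
$$\Delta_{n,k}(S)\le C\big(\Psi_n(S)/k\big)^{1/6}\quad\text{for all }k\le n.$$

*(ii) Under (H1)–(H6), if $S$ is convex and symmetric, then*
$$\sup_{x\in S}|\widehat m_\varphi(x)-m_\varphi(x)|\to0\ \text{ a.co.}\iff \frac{k_n}{\Psi_n(S)}\to\infty .$$

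**Theorem 2.** *Under (H1)–(H6), the following statements are equivalent.*

*(a) $\sup_S|\widehat m_\varphi-m_\varphi|\to0$ a.co. for every compact $S$.*

*(b) $\sup_S|\widehat m_\varphi-m_\varphi|\to0$ in probability for every compact $S$.*

*(c) $\liminf_n k_n/(\ln n)^2>0$.*

**Theorem 3.** *Assume (H1)–(H3). Let $S$ be compact with $\psi_S(r)=O(r^{-\alpha})$ as $r\to0$, where $0<\alpha<1$. Put $\ell_n=\ln n+(\ln n)^{2a\alpha}$.*

*(i) With probability at least $1-Cn^{-2}$, we have $\Delta_{n,k}(S)\le C\sqrt{\ell_n/k}$ for all $k\le n$. The constant depends on $\varphi$ only through $\sup|\varphi|$.*

*(ii) Suppose also that (H4) holds, that $S$ is convex and symmetric, that $\psi_S(r)\asymp r^{-\alpha}$, and that $\ell_n\le k_n\le\sqrt n$. Then*
$$\sum_nP\big(\Delta_{n,k_n}(S)\ge c\sqrt{\ell_n/k_n}\big)=\infty .$$
*If $2a\alpha>1$, the terms of this series tend to $1$.*

In the setting of (ii), the uniform stochastic rate thus agrees with the pointwise almost complete rate exactly when $2a\alpha\le1$.

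These theorems follow from three lemmas, proved in the Appendix.

**Lemma 1.** *Assume (H1) and fix $\gamma\in(0,1)$. Let $S$ be compact, $y\in S$, $k\le n$, $0<\delta\le1$ and $u\ge1$. With probability at least $1-C\delta^{-1}e^{-u}$, every $x\in S$ with $|x-y|_\Gamma\le\delta r_n$ satisfies*
$$\#\big(A_k(x)\triangle A_k(y)\big)\le C\big(k\delta^\gamma+\omega_S(\delta r_n)^2+u\big).$$
*Here $C$ depends only on $\gamma$.*

In Lemmas 2 and 3 we assume (H1)–(H4), the set $S$ is compact, convex and symmetric, and $n$ runs through a sequence along which $k\to\infty$ and $k\le\sqrt n$.

**Lemma 2.** *There are constants $B,C,c$ such that, if $\psi_S(Br_n)\ge C\ln n$, then*
$$P\Big(\Delta_{n,k}(S)\ge c\min\big\{1,\sqrt{\psi_S(Br_n)/k}\big\}\Big)\to1.$$

**Lemma 3.** *There are constants $C,c$ such that, if $\omega_S(r_n)^2\ge C\ln n$, then*
$$\Delta_{n,k}(S)\ge c\min\{1,\omega_S(r_n)^2/k\}-O_P(k^{-1/2}).$$

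We also record some facts about $\psi_S$ and $\omega_S$. For $r'\le r$, the definition and the inequalities of Sudakov and Dudley [11] give
$$\omega_S(r')\le\frac r{r'}\omega_S(r),\qquad \psi_S(r')\le\psi_S(r)+C\Big(\frac r{r'}\Big)^2\omega_S(r)^2,\qquad \omega_S(r)\le\frac Cr\int_0^r\sqrt{\psi_S(t)}\,dt.\tag{3}$$
If $S$ is convex, $\omega_S$ is nonincreasing, because $S-S$ is star-shaped.

Under (H2), a ball of $\mathcal F$ of radius $\rho$ has $|\cdot|_\Gamma$-entropy at most $C(\rho/r)^{1/a}$ at radius $r$ (see [13]). A compact set is covered by finitely many such balls for every $\rho$, so $\psi_S(r)=o(r^{-1/a})$. Since $1/a<2$ and $r_n\asymp(\ln n)^{-2a}$, (3) yields
$$\Psi_n(S)=o\big((\ln n)^2\big)\quad\text{for every compact }S.\tag{4}$$

*Proof of Theorems 1(i) and 3(i).* For dyadic $\delta\in[n^{-2},1]$, take a minimal $\delta r_n$-net of $S$, and let $\pi_\delta x$ be a net point nearest to $x$ for $|\cdot|_\Gamma$. Put
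$$\Psi(\delta)=\ln n+\psi_S(\delta r_n)+\omega_S(\delta r_n)^2,\qquad \Sigma_k(x)=\sum_{i\in A_k(x)}\xi_i .$$
Apply Lemma 1 at each net point, with $u=\psi_S(\delta r_n)+6\ln n$. Apply Hoeffding's inequality, conditionally on the design, to the net points and to pairs of points from consecutive nets. Outside an event of probability $Cn^{-2}$, we get for all $k$, $\delta$ and $x\in S$
$$\#\big(A_k(x)\triangle A_k(\pi_\delta x)\big)\le C\big(k\delta^\gamma+\Psi(\delta)\big),\qquad |\Sigma_k(\pi_\delta x)|^2\le Ck\Psi(\delta),\tag{5}$$
and, when $\delta\le1/2$,
$$|\Sigma_k(\pi_\delta x)-\Sigma_k(\pi_{2\delta}x)|^2\le C\,\Psi(\delta)\,\#\big(A_k(\pi_\delta x)\triangle A_k(\pi_{2\delta}x)\big).\tag{6}$$

The errors are bounded, so in Theorem 1(i) we may suppose $k\ge\Psi_n:=\Psi_n(S)$. By (3), $\Psi(\delta)\le C\delta^{-2}\Psi_n$. With $\gamma=1/2$, (5) gives
$$|\Sigma_k(x)|\le C\big(\delta^{-1}\sqrt{k\Psi_n}+k\sqrt\delta+\delta^{-2}\Psi_n\big).$$
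The choice $\delta\asymp(\Psi_n/k)^{1/3}$ proves the claim.

In Theorem 3(i) we may likewise suppose $k\ge\ell_n$. Now (3) gives $\Psi(\delta)\le C\ell_n\delta^{-\alpha}$. Take $\gamma=(1+\alpha)/2>\alpha$, and let $\delta_*$ be the least dyadic number not below $(\ell_n/k)^{1/(\gamma+\alpha)}$. For $\delta\ge\delta_*$ we have $\Psi(\delta)\le Ck\delta^\gamma$. Telescoping with (5) and (6),
$$|\Sigma_k(x)|\le C\sqrt{k\ell_n}\sum_{\delta\ge\delta_*}\delta^{(\gamma-\alpha)/2}+Ck\delta_*^\gamma\le C\sqrt{k\ell_n}.\qquad∎$$

*Proof of Theorem 1(ii).* Sufficiency follows from (i) and (1). Conversely, assume uniform a.co. convergence. Then $k/\ln n\to\infty$ by Proposition 1. Suppose that $\Psi_n(S)\ge\eta k$ along a subsequence, for some $\eta>0$. By (4), $k\le\sqrt n$ along it.

Lemma 3 forces $\omega_S(r_n)^2=o(k)$ on this subsequence. By (3) and the monotonicity of $\omega_S$, we then have $\psi_S(Br_n)\ge\eta k/2$ eventually. Lemma 2 now contradicts the convergence. ∎

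*Proof of Theorem 3(ii).* If $2a\alpha>1$, apply Lemma 2. Otherwise $\ell_n\asymp\ln n$, and (2) with $q=\lfloor c\ln n\rfloor$ shows that the $n$-th term is at least $1/n$. ∎

*Proof of Theorem 2.* Theorem 1(i), (1) and (4) show that (c) implies (a), and (a) clearly implies (b).

Suppose that (c) fails. If $k_n$ is bounded, (b) fails by (2). Otherwise take a subsequence on which $k\to\infty$ and $k=o((\ln n)^2)$. Along it, choose integers $d_n$ such that
$$k_n=o(d_n),\qquad \frac{(\ln n)^2}{\ln\ln n}\le d_n=o\big((\ln n)^2\big),\tag{7}$$
and put $\rho_n=(d_n/(\ln n)^2)^{a/2}$. Let $S^*$ be the closed convex hull of the balls
$$\{x\in\operatorname{span}(e_1,\dots,e_{2d_n}):\ \|x\|\le\rho_n\}.$$
This set is symmetric, and it is compact because $\rho_n\to0$. Furthermore,
$$\rho_n\sqrt{\lambda_{2d_n}}\,/\,r_n\asymp1/\rho_n\to\infty.\tag{8}$$
A comparison of volumes gives $\psi_{S^*}(Br_n)\ge d_n$. By Lemma 2, $\Delta_{n,k}(S^*)\ge c$ with probability tending to 1, so (b) fails. ∎

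### 3.2. Kernel, local linear and conditional quantile estimators

The failure below $(\ln n)^2$ cannot be repaired by weighting the neighbours differently.

**Theorem 4.** *Assume (H1), (H2) and $\liminf k_n/(\ln n)^2=0$. Let $Y$ be independent of $X$ and uniform on $\{0,1\}$. There is a compact convex symmetric set $S$ such that, with probability tending to $1$ along a subsequence, some $x\in S$ satisfies*
$$Y_i=1\quad\text{whenever }\ \|X_i-x\|\le H_k(x).$$

The proof is in the Appendix. Consider the local linear estimator of [1, 12] with $\varphi(t)=t$, any operator $\beta$, any kernel supported in $[0,1]$ and bandwidth $H_k(x)$. At the curve given by Theorem 4 it equals 1, or 0 by the convention $0/0=0$, while $m_\varphi=1/2$. The same holds for the kernel estimator.

The upper bounds also pass to other weights, because they hold for all $k$ at once. Let $\xi_{(j)}(x)$ be the error of the $j$-th neighbour of $x$.

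**Corollary 1.** *On the event of Theorem 3(i), for all $x\in S$ and all real $w_1,\dots,w_n$, with $w_{n+1}=0$,*
$$\Big|\sum_jw_j\xi_{(j)}(x)\Big|\le C\sqrt{\ell_n}\sum_j\sqrt j\,|w_j-w_{j+1}|.$$
*In particular, let $K\ge0$ be nonincreasing and $K_i=K(\|X_i-x\|/h)$. For all $x\in S$ and all $h$ with $\sum_iK_i>0$,*
$$\Big|\frac{\sum_iK_i\xi_i}{\sum_iK_i}\Big|\le C\sqrt{\frac{K(0)\,\ell_n}{\sum_iK_i}} .$$

*Proof.* The first bound is Abel's summation. For nonincreasing probability weights, $\sum_jj(w_j-w_{j+1})=1$. The Cauchy–Schwarz inequality then gives $\sum_j\sqrt j(w_j-w_{j+1})\le\sqrt{w_1}$. ∎

The bandwidth may thus depend on $x$ and on the data in any way.

Let $F^x$ be the conditional distribution function of $Y$, and $t_\tau(x)$ its quantile of order $\tau\in(0,1)$. Let $\widehat t_\tau(x)$ be the empirical $\tau$-quantile of $(Y_i)_{i\in A_k(x)}$.

**Corollary 2.** *Assume (H1) and (H2), let $S$ be as in Theorem 3(i), and let $k/\ell_n\to\infty$. Suppose that $t_\tau$ is Hölder of order $b$. Suppose also that $F^x(t_\tau(x)+u)\ge\tau+cu$ and $F^x(t_\tau(x)-u)\le\tau-cu$ for all $x$ and $0<u\le u_0$. Then, with probability at least $1-Cn^{-2}$,*
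$$|\widehat t_\tau(x)-t_\tau(x)|\le C\big(H_k(x)^b+\sqrt{\ell_n/k}\big)\quad\text{for all }x\in S.$$

*Proof.* Let $u_n=C'\sqrt{\ell_n/k}$ with $C'$ large. Apply Theorem 3(i) to the response $Y-t_\tau(X)$ and the indicators of $(-\infty,\pm u_n]$. Among the neighbours of any $x\in S$, the proportion with $Y_i\le t_\tau(X_i)+u_n$ exceeds $\tau$, and the proportion with $Y_i\le t_\tau(X_i)-u_n$ is below $\tau$. Finally, $|t_\tau(X_i)-t_\tau(x)|\le CH_k(x)^b$. ∎

## 4. An application to sets that carry the data

Assume (H1)–(H6). For $s,R>0$, consider the compact convex symmetric sets
$$S_{s,R}=\Big\{x:\ \sum_{j\ge J}x_j^2\le R^2J^{-2s}\ \text{ for all }J\ge1\Big\}.$$
Their entropy at radius $r$ is of order $r^{-1/s}$ for the norm, and of order $r^{-1/(a+s)}$ for $|\cdot|_\Gamma$ (see [13]). By (3),
$$\Psi_n(S_{s,R})\asymp\ln n+(\ln n)^{2a/(a+s)}.\tag{9}$$
Uniformity therefore has a price exactly when $s<a$. Write $S_R=S_{a-1/2,R}$ and $\nu=4a/(4a-1)$, so that $1<\nu<2$.

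**Corollary 3.** *Under (H1)–(H6), $P(X\in S_R)\to1$ as $R\to\infty$, and the following hold.*

*(i) If $k_n/(\ln n)^\nu\to\infty$, then $\widehat m_\varphi\to m_\varphi$ a.co., uniformly on each $S_R$.*

*(ii) Otherwise, uniform a.co. convergence fails on every compact convex symmetric set of positive probability.*

*(iii) If $a>3/4$, $k_n\le\sqrt n$ and $m_\varphi$ is Hölder of order $b$, then*
$$\sup_{S_R}|\widehat m_\varphi-m_\varphi|=O_{a.co.}\Big((\ln n)^{-b(a-1/2)}+\sqrt{(\ln n)^\nu/k_n}\Big).$$

*Proof.* Write $\langle X,e_j\rangle=\sqrt{\lambda_j}g_j$. Summing over dyadic blocks gives
$$\sum_{j\ge J}\lambda_jg_j^2\le CJ^{1-2a}\sup_m\frac1m\sum_{j\le m}g_j^2,$$
and the supremum is almost surely finite. This proves the first assertion. Part (i) follows from (9) and Theorem 1.

By Anderson's inequality, every $|\cdot|_\Gamma$-ball of radius $c\sqrt J\lambda_J$ has probability at most $P(\chi^2_J\le c^2J)\le e^{-J}$. Hence a set of positive probability has $\psi_S(r)\ge cr^{-2/(4a-1)}$ for small $r$. So $\Psi_n(S)\ge c(\ln n)^\nu$, which gives (ii).

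For (iii), let $J=\lfloor c\ln n\rfloor$ and $h=J^{1/2-a}$. We have $P(\|X\|\le Ch)\ge e^{-CJ}$: require $\lambda_jg_j^2\le\lambda_J$ for $j\le J$, and use Markov's inequality for the other coordinates. Each $x\in S_R$ satisfies $\sum_{j\le J}x_j^2/\lambda_j\le CJ$ and $\sum_{j>J}x_j^2\le R^2h^2$. If $c$ is small, the Cameron–Martin formula therefore gives
$$P(\|X-x\|\le Ch)\ge e^{-CJ}\ge n^{-1/4}.$$
A binomial bound on an $h$-net of $S_R$, which has at most $e^{CJ}$ points, gives $\sup_{S_R}H_k=O_{a.co.}(h)$. Theorem 3(i), with $\alpha=2/(4a-1)<1$, bounds the stochastic error. ∎

For Brownian curves, the conditions for almost complete convergence are as follows.

| Convergence required | Necessary and sufficient condition |
|---|---|
| at one curve | $k/\ln n\to\infty$ |
| uniformly on some compact convex symmetric set of positive probability | $k/(\ln n)^{4/3}\to\infty$ |
| uniformly on every compact set | $\liminf k/(\ln n)^2>0$ |

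The argument for (ii), applied to the norm, shows that a set of positive probability has entropy at least $c(n/\ln n)^{2/(2a-1)}$ at radius $\ln n/n$. When $a<3/2$ this exceeds $n$. The entropy conditions of [6, 10, 12] then fail for every bandwidth and every $k$.

## 5. Appendix

Put $p=k/n$. The letter $g$ denotes standard Gaussian variables or vectors, $|\cdot|$ is the Euclidean norm, and $w(T)=E\sup_{t\in T}\langle g,t\rangle$. Besides standard facts on Gaussian measures [2] and independent sums [11, 18], we use three results.

- **(T1)** *Majorizing measures* [17]. A finite set $T\subset\ell^2$ has subsets $T_j$ with $\#T_j\le2^{2^j}$ and $\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\le Cw(T)$.
- **(T2)** *Sudakov minoration for signs* [17]. Let $N$ vectors $t^l$ have entries in $[-1,1]$ and mutual distances at least $D$. For independent random signs $s_i$, we have $E\max_l\sum_is_it^l_i\ge c\min(D\sqrt{\ln N},D^2)$.
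- **(T3)** *Gordon's inequality* [8], *with Gaussian concentration.* Let $M$ be a set of unit vectors of $\mathbb R^m$, let $T$ lie in the unit ball of $\ell^2$, and let $G_1,\dots,G_m$ be independent standard Gaussian vectors. With probability at least $1-e^{-u^2/2}$,
$$\inf_{\mu\in M}\sup_{t\in T}\sum_i\mu_i\langle G_i,t\rangle\ge w(T)-w(M)-u .$$

### Proof of Lemma 1

Let $Q_x=\|X-x\|^2/2$, with distribution function $F_x$ and density $f_x$. The rank $V(x)=F_x(Q_x)$ is uniform on $[0,1]$. The set $A_k(x)$ indexes the $k$ smallest of the corresponding variables $V_i(x)$. We study how the rank moves with $x$.

*Step 1: a density bound valid at every $x$.* Let $J=\lceil\ln n\rceil\ge8$. Let $X',x'$ be the projections of $X,x$ on the first $J$ eigenvectors, let $\phi$ be the density of $X'$, and put $R=\|X'-x'\|$.

The density of $R^2/2$ at $\rho^2/2$ is the flux of the field $\phi(y)(y-x')/|y-x'|^2$ through the sphere $|y-x'|=\rho$. Apply the divergence theorem, then integrate over the other coordinates:
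$$f_x(u)=E\big[\Lambda\,1_{\{Q_x\le u\}}\big],\qquad \Lambda=\frac{J-2-\langle X'-x',\Gamma^{-1}X'\rangle}{R^2}.$$
With $g=\Gamma^{-1/2}X'$,
$$\lambda_J|\Lambda|\le\frac{J\lambda_J}{R^2}+\frac{|g|\sqrt{\lambda_J}}R\le\frac32\,\frac{J\lambda_J}{R^2}+\frac{|g|^2}{2J}.$$
By Anderson's inequality, $R^2/\lambda_J$ is stochastically larger than $\chi_J^2$. Both $J/\chi^2_J$ and $\chi^2_J/J$ are bounded in $L^{J/4}$ by an absolute constant. Hölder's inequality gives $f_x\le C\lambda_J^{-1}F_x^{1-4/J}$. Since $p\ge e^{-J}$,
$$f_x(u)\le Cp/r_n\quad\text{whenever }F_x(u)\le4p.\tag{10}$$

*Step 2: the derivative of the rank.* Let $x(t)=x+te$ with $|e|_\Gamma=1$. The characteristic function of $Q_x$ is
$$s\mapsto\prod_j(1-is\lambda_j)^{-1/2}\exp\frac{isx_j^2}{2(1-is\lambda_j)} .$$
Along $x(t)$, this function and its $t$-derivative decrease faster than any power of $|s|$, locally uniformly in $t$. The derivative is $O(|s|)$ at the origin. By Fourier inversion, $F_{x(t)}(u)$ is $C^1$ in $(t,u)$, and
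$$\partial_tF_{x(t)}(u)=-f_{x(t)}(u)\,E[\partial_tQ_{x(t)}\mid Q_{x(t)}=u].$$
Consequently
$$\frac d{dt}V(x(t))=-f_{x(t)}(Q_{x(t)})\,\Xi_t,\qquad \Xi_t=\langle X,e\rangle-E[\langle X,e\rangle\mid Q_{x(t)}].\tag{11}$$

The event $\{V(x(t))\le4p\}$ has the form $\{X\in\mathcal B\}$, where $\mathcal B$ is a ball or the whole space. We have
$$E\big[e^{s\langle X,e\rangle}1_{\mathcal B}(X)\big]=e^{s^2/2}P(X+s\Gamma e\in\mathcal B),$$
and the last factor is log-concave in $s$. Hence $Z=\langle X,e\rangle-E[\langle X,e\rangle\mid X\in\mathcal B]$ satisfies
$$E[e^{sZ}\mid X\in\mathcal B]\le e^{s^2/2},\qquad E[e^{Z^2/4}\mid X\in\mathcal B]\le\sqrt2.\tag{12}$$
As $\Xi_t=Z-E[Z\mid Q_{x(t)}]$, convexity gives
$$E\big[e^{\Xi_t^2/16}\,1_{\{V(x(t))\le4p\}}\big]\le6p.\tag{13}$$

*Step 3: chaining.* For an integer $0\le l\le2/\delta$, let $I=[(l-1)p\delta,(l+2)p\delta]$, which lies in $(-\infty,4p]$. Let $\chi(v)$ be the point of $I$ nearest to $v$, divided by $p\delta$. Put $\mathbf v(x)=(\chi(V_i(x)))_{i\le n}$ and $D(x,\tilde x)=|x-\tilde x|_\Gamma/(\delta r_n)$.

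Integrate (11) along the segment from $x$ to $\tilde x$ and use (10). This gives
$$|\chi(V(x))-\chi(V(\tilde x))|^2\le CD(x,\tilde x)^2\,\Theta,$$
where $\Theta$ is the average of $\Xi_t^2\,1_{\{V(x(t))\in I\}}$ over the segment. By Jensen's and Hölder's inequalities and (13),
$$Ee^{(1-\gamma)\Theta/16}\le1+(6p)^{1-\gamma}(3p\delta)^\gamma\le1+6p\delta^\gamma .$$
Summing over the sample, we obtain for all $s\ge0$
$$P\Big(|\mathbf v(x)-\mathbf v(\tilde x)|>CD(x,\tilde x)\sqrt{k\delta^\gamma+s}\Big)\le e^{-s}.\tag{14}$$

Let $T$ be a finite subset of $\{x\in S:D(x,y)\le1\}$. By (T1), it has subsets $T_j$ with $\sum_j2^{j/2}D(x,T_j)\le C\omega_S(\delta r_n)$ for all $x\in T$. Let $j_0$ be the least integer with $2^{j_0}\ge k\delta^\gamma+u$.

Apply (14) with $s=8\cdot2^j$ to all pairs in $T_j\times T_{j+1}$, for $j\ge j_0$. Apply it with $s=8\cdot2^{j_0}$ to all pairs in $\{y\}\times T_{j_0}$. Outside an event of probability $Ce^{-u}$, telescoping gives
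$$|\mathbf v(x)-\mathbf v(y)|^2\le C\big(k\delta^\gamma+u+\omega_S(\delta r_n)^2\big)\tag{15}$$
on $T$. By separability and the continuity of $\mathbf v$, the same statement holds on $\{x\in S:D(x,y)\le1\}$. Moreover, outside an event of probability $e^{-u}$,
$$\#\{i:V_i(y)\in I\}\le6k\delta+u.\tag{16}$$
A union bound makes (15) and (16) valid for all $l$.

*Step 4: counting.* The lemma is trivial if $u\ge k/4$. Otherwise the $k$-th smallest value $v_*$ of the $V_i(y)$ is at most $2p$, outside an event of probability $e^{-k/4}\le e^{-u}$. Choose $l$ with $v_*\in[lp\delta,(l+1)p\delta]$.

If the $k$-th smallest $V_i(x)$ is at most $v_*$, then $V_i(x)\le v_*\le V_i(y)$ on $A_k(x)\setminus A_k(y)$. If not, then $V_i(y)\le v_*\le V_i(x)$ on $A_k(y)\setminus A_k(x)$. These two sets have the same cardinality. When $v_*$ lies between $V_i(x)$ and $V_i(y)$, either $V_i(y)\in I$ or $|\chi(V_i(x))-\chi(V_i(y))|\ge1$. Thus
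$$\#\big(A_k(x)\triangle A_k(y)\big)\le2\,\#\{i:V_i(y)\in I\}+2|\mathbf v(x)-\mathbf v(y)|^2,$$
and (15) and (16) finish the proof. ∎

### A tail estimate for the lower bounds

Assume (H1), (H2) and $k\le\sqrt n$. For $\varepsilon>0$, put
$$\theta_j=\frac{\lambda_j}{\lambda_j+\varepsilon},\qquad v^2=\frac12\sum_j\theta_j^2,\qquad L=\frac12\sum_j\big[\ln(1+\lambda_j/\varepsilon)-\theta_j\big].$$
By continuity we can choose $\varepsilon$ so that $e^{-L}/v=p$. From now on, $J$ is the number of $j$ with $\lambda_j\ge\varepsilon$. The quantities $L$, $v^2$, $J$ and $\sum_j\ln(1+\lambda_j/\varepsilon)$ are all of order $\varepsilon^{-1/(2a)}$. They are therefore of order $\ln n$, and $\varepsilon\asymp r_n$.

Let $z(x)=(\sqrt{\theta_j/\varepsilon}\,x_j)_j$, so that $|z(x)|\le|x|_\Gamma/\varepsilon$. Define
$$U_x=\frac{\langle X,x\rangle-\|X\|^2/2}{\varepsilon}-\frac{|z(x)|^2}2+\frac12\sum_j\theta_j,$$
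and let $U_{x,i}$ be its value at $X_i$. The neighbours of $x$ are the curves with the largest $U_{x,i}$.

**Lemma 4.** *If $|z(x)|^2\le v$, then $P(U_x>t)\le Cpe^{-t}$ for all real $t$, and $P(U_x>t)\ge cpe^{-t}$ for $|t|\le v$.*

*Proof.* A Gaussian integral gives $Ee^{U_x}=e^{-L}$. Under the law $dP_x=e^{L+U_x}dP$, the coordinates of $X$ are $\theta_jx_j+\sqrt{\varepsilon\theta_j}\,g_j$. With $z=z(x)$,
$$U_x=\sum_j\Big[\frac{\theta_j}2(1-g_j^2)+(1-\theta_j)z_jg_j\Big]-\frac12\sum_j\theta_jz_j^2 .$$
The mean lies in $[-v/2,0]$ and the variance in $[v^2,v^2+v]$. The third absolute moments of the summands add up to at most $Cv^2$.

By the Berry–Esseen theorem, the distribution function of $U_x$ under $P_x$ is within $C/v$ of the matching normal one. Every unit interval therefore has $P_x$-probability at most $C/v$. For a large constant $C_0$ and $|t|\le v$, the interval $(t,t+C_0]$ has $P_x$-probability at least $1/v$. Both claims follow from
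$$P(U_x>t)=pv\,E_x\big[e^{-U_x}1_{\{U_x>t\}}\big].\qquad∎$$

We fix a constant $t_0$ such that, whenever $|z(x)|^2\le v$,
$$P(U_x>t_0)\le p/8,\qquad P(U_x>-t_0)\ge5p.\tag{17}$$

### Proof of Lemma 2

*Step 1: distant curves share few neighbours.* We have
$$U_x+U_y=2U_{(x+y)/2}-\tfrac14|z(x)-z(y)|^2 .$$
Let $S_0=\{x\in S:|x|_\Gamma\le\varepsilon\sqrt v\}$. Lemma 4, applied at the midpoint, provides a constant $B_1$ such that
$$P(U_x>-t_0,\ U_y>-t_0)\le p/4\quad\text{if }x,y\in S_0,\ |z(x)-z(y)|\ge B_1.\tag{18}$$

*Step 2: there are many distant curves.* Let $\mathcal P$ be a maximal subset of $S_0$ that is $B_1$-separated for $|z(\cdot)|$. Note that
$$|x|_\Gamma^2=\varepsilon^2\sum_j(1+\lambda_j/\varepsilon)z_j(x)^2 .$$
By a volume bound in the first $J$ coordinates, a $z$-ball of radius $B_1$ is covered by at most $\prod_{j\le J}3\sqrt{1+\lambda_j/\varepsilon}\le n^C$ sets of $|\cdot|_\Gamma$-diameter at most $4B_1\varepsilon$. So $N_0=n^C\#\mathcal P$ such sets cover $S_0$.

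Let $D\ge2\varepsilon\sqrt v$. By convexity and symmetry, a subset of $S$ of diameter at most $D$ lies in a translate of $D(\varepsilon\sqrt v)^{-1}S_0$. It is thus covered by $N_0$ sets of diameter at most $4B_1D/\sqrt v$.

Since $\sqrt v\asymp(\ln n)^{1/4}$ and $\varepsilon\asymp(\ln n)^{-2a}$, a bounded number of these subdivisions splits $S$ into sets of diameter at most $8B_1\varepsilon$. Choosing $B\ge1$ with $Br_n\ge8B_1\varepsilon$, we get
$$\psi_S(Br_n)\le C(\ln\#\mathcal P+\ln n).$$
Under the hypothesis of the lemma, $\ln\#\mathcal P\ge c\psi_S(Br_n)$.

*Step 3: minoration.* Keep $N=\min(\#\mathcal P,\lfloor e^{k/30}\rfloor)$ points of $\mathcal P$. By (17), (18) and Chernoff's bounds, outside an event of probability $Ne^{-k/4}+N^2e^{-k/12}\to0$, each retained $x$ has $A_k(x)\subset\{i:U_{x,i}>-t_0\}$, and any two of these neighbour sets share at most $k/2$ indices. Their indicator vectors are then at mutual distance at least $\sqrt k$.

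Condition on such a design, and let $Z$ be the maximum of $|\Sigma_k(x)|$ over the retained points. By (H3) and (H4), $E(|\xi_i|\mid X_i)\ge c$. Symmetrization, Jensen's inequality, the contraction principle and (T2) give $EZ\ge c\sqrt{k\ln N}$.

Resampling one error can lower $Z$ only if its index belongs to the maximizing set, and then only by a bounded amount. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le Ck$. Since $N\to\infty$, Chebyshev's inequality completes the proof. ∎

### Proof of Lemma 3

The plan is to select some sample curves and to move $x$ so that exactly those with a positive error become neighbours. Let
$$S_1=\{x\in S:|x|_\Gamma\le\varepsilon\},\qquad \|y\|_*=\sup_{x\in S_1}\langle y,x\rangle/\varepsilon,\qquad W=E\|X\|_* .$$
Then $W=\omega_S(2\varepsilon)\asymp\omega_S(r_n)$. Taking the constant in the hypothesis large makes $\sqrt J/W$ as small as we wish. Put $q=\lfloor\min(k/2,c_1W^2)\rfloor$, where $c_1$ is a small constant.

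*Step 1: selection.* By (17) and Lemma 4, the event $\mathcal E=\{|U_0|\le t_0\}$ has probability between $4p$ and $Cp$. Let $\mathcal I$ consist of the first $q$ indices for which it occurs. With probability tending to 1, these exist and are at most $n/2$.

Condition on $\mathcal I$. The observations remain independent. Their law is $P(\cdot\mid\mathcal E)$ on $\mathcal I$, is at most $2P$ off $\mathcal I$, and equals $P$ for $i>n/2$.

*Step 2: the selected scalar products can be prescribed.* Write $X=X'+X''$, where $X'$ is the projection on the first $J$ eigenvectors. Under the tilted law $P_0$, the Berry–Esseen theorem in these $J$ coordinates gives $P_0(\mathcal E\mid X'')\le C/v$. Since $dP=pv\,e^{-U_0}dP_0$, the law of $X''$ under $P(\cdot\mid\mathcal E)$ has density at most $C$ with respect to its law under $P_0$.

Under $P_0$, the coordinates of $X''$ are independent centered Gaussian variables with variances $\varepsilon\theta_j\ge\lambda_j/2$. Also $E\|X'\|_*\le\sqrt J$. Hence
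$$E_0\|X''\|_*\ge(W-\sqrt J)/\sqrt2\ge W/2 .$$
Apply (T3) with $M$ the unit sphere of $\mathbb R^q$, with $T=\{(z_j(x))_{j>J}:x\in S_1\}$, and with $u=W/8$. If $c_1$ is small, then outside an event of probability $C^qe^{-W^2/128}\to0$,
$$\Big\|\sum_{i\in\mathcal I}\mu_iX_i''\Big\|_*\ge W/4\quad\text{for all unit vectors }\mu .$$

Next, $P(\cdot\mid\mathcal E)\le CP(\cdot\mid U_0\ge-t_0)$, and the latter conditions on a centered ball. By (12) and symmetry, the vectors $\Gamma^{-1/2}X_i'\in\mathbb R^J$, $i\in\mathcal I$, are centered and uniformly sub-Gaussian. With probability tending to 1, the matrix that they form has norm at most $C(\sqrt J+\sqrt q)\le W/8$ (see [18]). Since $\|y\|_*\le|\Gamma^{-1/2}y|$, we obtain
$$\Big\|\sum_{i\in\mathcal I}\mu_iX_i\Big\|_*\ge W/8\quad\text{for all unit vectors }\mu .$$

The compact convex set $\{(\langle X_i,x\rangle/\varepsilon)_{i\in\mathcal I}:x\in S_1\}$ therefore contains the centered ball of radius $W/8$. For small $c_1$, it contains all vectors with entries $\pm(2t_0+2)$. Let $x^*$ be the element of $S_1$ of least norm that realizes the sign $+$ where $\xi_i>0$ and the sign $-$ elsewhere on $\mathcal I$. As $|z(x^*)|\le1$, we have $U_{x^*,i}>t_0$ in the first case and $U_{x^*,i}<-t_0$ in the second.

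*Step 3: conclusion.* The curve $x^*$ depends only on the observations indexed by $\mathcal I$. By (17) and Step 1, with probability tending to 1, at most $k/2$ other indices have $U_{x^*,i}>t_0$, and at least $k$ have $U_{x^*,i}>-t_0$. Then
$$A_k(x^*)\cap\mathcal I=\{i\in\mathcal I:\xi_i>0\}.$$
These indices contribute $\sum_{i\in\mathcal I}\xi_i^+\ge cq-O_P(\sqrt k)$ to $\Sigma_k(x^*)$. Given the design and $(\xi_i)_{i\in\mathcal I}$, the other errors are independent and centered, so they contribute $O_P(\sqrt k)$. Dividing by $k$ gives the result. ∎

### Proof of Theorem 4

Work along a subsequence with $k=o((\ln n)^2)$. The conclusion only becomes stronger when $k$ increases, so we may assume $k\ge\ln n$. Take $d=d_n$ as in (7), and let $S=S^*$.

Let $G_i\in\mathbb R^d$ collect the standardized coordinates of $X_i$ with indices $d<j\le2d$. For $|\zeta|\le1$, the curve
$$x_\zeta=\varepsilon\sum_{d<j\le2d}\zeta_je_j/\sqrt{\lambda_j}$$
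belongs to $S^*$ by (8). Its neighbours are ranked by the scores $U_{0,i}+\langle G_i,\zeta\rangle$. It suffices to find $\zeta$ for which exactly $k$ scores are positive, all of them with $Y_i=1$.

*Step 1: decoupling.* Write $U_{0,i}=U_i'-\eta_i$, where
$$\eta_i=\frac1{2\varepsilon}\sum_{d<j\le2d}\lambda_j(G_{ij}^2-1).$$
Then $U_i'$ is independent of $G_i$. By (7), the variance $\varsigma^2$ of $\eta_i$ satisfies
$$\varsigma^2\le Cd^{1-4a}(\ln n)^{4a}\le(\ln n)^{-c},$$
and $P(|\eta_i|>t)\le Ce^{-ct/\varsigma}$. Independence and Lemma 4 give, for all real $t$,
$$P(U_i'>t)\le2P(U_0>t-1)\le Cpe^{-t}.\tag{19}$$
In particular $Ee^{-2|U_i'|}\le Cp$. Hence the event
$$|\eta_i|\le(1+|U_i'|)/2\quad\text{for all }i\le n\tag{20}$$
fails with probability at most $Cke^{-c/\varsigma}\to0$.

By (17) and (20), with probability tending to 1 there are $k$ indices with $Y_i=1$ and $U_i'\ge-2t_0-1$. Put $s_i=1$ for the first $k$ of them, and $s_i=-1$ for all other indices. Set
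$$\kappa_i=1+|U_i'|/2-s_iU_i' .$$
On the event (20), it is enough to solve
$$s_i\langle G_i,\zeta\rangle\ge\kappa_i\quad(i\le n),\qquad|\zeta|\le1.\tag{21}$$

*Step 2: solving the system.* Let $\beta_n^2=\sum_iE_g(g+\kappa_i)_+^2$. The $k$ selected indices have $\kappa_i\le C$. For the others, the summand is an increasing function of $U'_i$, with Gaussian decay at $-\infty$ and quadratic growth at $+\infty$. By (19), $\beta_n^2=O_P(k)=o_P(d)$.

Condition on $(U_i',Y_i)_{i\le n}$. The vectors $s_iG_i$ are then independent and standard Gaussian. If (21) has no solution, separation of convex sets yields a unit vector $\mu\ge0$ with
$$\Big|\sum_i\mu_is_iG_i\Big|<\langle\mu,\kappa\rangle\le|\kappa_+|\le\beta_n.\tag{22}$$
This vector belongs to $M=\{\mu\ge0:|\mu|=1,\ \langle\mu,\kappa\rangle\ge0\}$, and
$$w(M)\le E\sup_{\mu\in M}\langle\mu,g+\kappa\rangle\le\beta_n .$$
By (T3), with conditional probability at least $1-e^{-d/8}$,
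$$\inf_{\mu\in M}\Big|\sum_i\mu_is_iG_i\Big|\ge\sqrt{d-1}-\beta_n-\sqrt d/2 .$$
Since $\beta_n=o_P(\sqrt d)$, this excludes (22). So (21) has a solution with probability tending to 1. ∎
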